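# Learning Utilities in Non-Truthful Auctions with Feasibility Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu and Lin (2020) showed that, in a single item first price auction with $n$ independent bidders, the interim utilities of all monotone bidding strategies are learned from $\tilde\Theta(n/\epsilon^2)$ value samples. We ask whether the rate stays linear in $n$ when the auction selects a set of winners, as it does with single-minded bidders. It does not. Over all downward-closed feasibility constraints, the sample complexity is $\tilde\Theta(n^{4/3}/\epsilon^2)$, whether the winners are chosen optimally or greedily. For optimal allocation the exponent depends on the precision of the bids: on a sufficiently fine grid of polynomial size, the sample complexity is $\tilde\Theta(n^{5/4}/\epsilon^2)$. Earlier results give only $\Omega(n/\epsilon^2)$ and $\tilde O(n^2/\epsilon^2)$. Our upper bounds are attained by the empirical product distribution, for all constraints at once, and imply that it preserves monotone approximate equilibria. The same bounds hold for all pay auctions.

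## 1 Introduction

A bidder in a non-truthful auction needs to know how often each bid would win. So does a platform that bids on her behalf, or a designer who wants to check that a strategy profile is an equilibrium. The answer depends on the opponents' strategies and on their value distributions, which may be known only through samples. Fu and Lin (2020) asked how many samples are needed to answer all such queries from one data set. For a single item and monotone strategies, they proved that $\tilde\Theta(n/\epsilon^2)$ samples are necessary and sufficient.

Many auctions have several winners. When bidders want bundles of goods or routes in a network, the seller accepts a feasible set of bids of largest total and charges each winner her bid. Types are still single numbers, so monotone strategies still make sense. What changes is that bidders can be complements. A higher bid from an opponent may help or hurt, depending on everyone else's bids. We ask how many additional samples this costs.

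The single item proof bounds a pseudo-dimension, and it fails with three bidders. Suppose bidders 1 and 2 want different items and bidder 3 wants both. With a bid of $1/2$, bidder 3 wins when $b_1(v_1)+b_2(v_2)<1/2$. Small monotone perturbations of $b_1(v)=b_2(v)=v/2$ shatter any finite set of interior points on the line $v_1+v_2=1$. Any positive result must therefore use the independence of values.

We determine the worst-case sample complexity up to logarithmic factors.

| Allocation | Real bids | Bids on a fine polynomial grid |
|---|---|---|
| Single item (Fu and Lin, 2020) | $n/\epsilon^2$ | $n/\epsilon^2$ |
| Any constraint, optimal | $n^{4/3}/\epsilon^2$ | $n^{5/4}/\epsilon^2$ |
| Any constraint, greedy | $n^{4/3}/\epsilon^2$ | $n^{4/3}/\epsilon^2$ |

**Our Techniques.** Let $g_j(x)$ be the probability of some outcome when bidder $j$ bids $x$. To first order, the estimation error is the sum over $j$ of the error in the mean of $g_j$. This sum is hard to control uniformly when the $g_j$ oscillate. Our main lemma says that they cannot all oscillate much: with about $k$ affine pieces per bidder, they are approximated with total squared error $\tilde O(n^{1/3}/k)$.

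The proof uses two facts. A bid matters only through a comparison with a threshold, and that threshold is a simple piecewise affine function of each other bid. These give a second moment bound for oscillations at one length scale. Bids may occupy many length scales, which we combine with a martingale.

**Lower Bound.** We design a constraint under which the auction, as it passes down the bids, counts the bidders admitted so far. A count with error $k$ costs the exclusion of a $1/k$ fraction of the remaining bidders, so about $k$ counts are affordable. Their errors add up to $k^{3/2}$, which is within the natural fluctuation $\sqrt n$ for $k\le n^{1/3}$. Utilities then depend on $n^{1/3}$ separate features of each value distribution.

**Auctions with Discrete Bids.** Under optimal allocation, this construction needs bids of very different magnitudes. A polynomial grid leaves only logarithmically many scales, and the exponent falls to $5/4$. A second construction shows that this is tight too.

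**Additional Related Works.** The best earlier upper bound we know for our problem follows from the hybrid argument of Cai and Daskalakis (2017). It gives $\tilde O(n^2/\epsilon^2)$ samples for events that meet every axis-parallel line in an interval. Holzman, Moran and Shlimovich (2026) characterize uniform estimation in product spaces by the VC dimension along such lines. Fu and Lin (2025) extend utility learning to more payment rules and to correlated equilibria, still for one item.

The empirical product distribution was used for revenue maximization by Devanur, Huang and Psomas (2016) and Guo, Huang and Zhang (2019). Guo et al. (2021) obtain $\tilde O(n/\epsilon^2)$ for all strongly monotone problems, and Chen et al. (2023) study revenue maximization beyond matroids. Those results concern one near-optimal hypothesis, whereas we estimate the utilities of all strategies.

We borrow several tools. The diagonal term in our second moment bound resembles the revealment argument of Schramm and Steif (2010). Counting by the position of a first success goes back to Flajolet and Martin (1985) and Cohen (1997). We also use the Gumbel-max identity (see Hazan and Jaakkola, 2012) and paired perturbations in the style of Paninski (2008).

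## 2 Preliminaries on Auctions

**Auctions.** There are $n\ge2$ bidders with independent values $v_j\sim F_j$ in $[0,1]$. A *feasibility constraint* $\mathcal S$ is a nonempty family of subsets of $[n]$ closed under taking subsets. For a bid vector $\boldsymbol x$, write $x(S)=\sum_{j\in S}x_j$ and $\mathrm{Opt}(\boldsymbol x)=\arg\max_{S\in\mathcal S}x(S)$.

The *optimal* allocation rule serves a set in $\mathrm{Opt}(\boldsymbol x)$. Ties are broken by any rule, possibly random, that depends only on the collection $\mathrm{Opt}(\boldsymbol x)$. The *greedy* rule scans the bids in decreasing order, with ties broken by index, and admits a bidder whenever the admitted set stays feasible.

**Strategies and Equilibrium.** A strategy is a map $b_j(\cdot):[0,1]\to[0,1]$. Let $\mathcal B$ be the set of profiles of monotone (non-decreasing) strategies. Suppose that a bid $b_i$ wins with probability $w_i$ against $\boldsymbol b_{-i}(\cdot)$. Bidder $i$'s *interim utility* is $(v_i-b_i)w_i$ in the first price auction and $v_iw_i-b_i$ in the all pay auction. All our statements apply to both. A profile is an *$\epsilon$-BNE* if no bidder, at any value, can raise her interim utility by more than $\epsilon$ by changing her bid.

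**Thresholds.** An *outcome function* is a function $f:\mathbb R^n\to[0,1]$ that depends on $\boldsymbol x$ only through $\mathrm{Opt}(\boldsymbol x)$. A bidder's allocation under the optimal rule is an example.

**Proposition 2.1.** *For each $j$ there is a threshold $T_j(\boldsymbol x_{-j})$ such that:*

1. *For fixed $\boldsymbol x_{-j}$, every outcome function is constant on $\{x_j<T_j\}$ and on $\{x_j>T_j\}$.*
2. *As a function of any one $x_i$, $T_j$ is continuous and has at most three affine pieces, with slopes in $\{-1,0,1\}$.*

*Proof.* If $j$ is in no feasible set, take $T_j=0$. Otherwise take
$$T_j=\max_{S\not\ni j}x(S)-\max_{S\ni j}x(S\setminus\{j\}),$$
with both maxima over feasible sets. Below $T_j$, the optimal sets are the maximizers of the first term. Above $T_j$, they are the maximizers of the second. As a function of $x_i$, each term has the form $\max(a,a'+x_i)$, where one of $a,a'$ may be $-\infty$. ∎

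Throughout, $C$ and $c$ denote positive absolute constants.

## 3 Sample Complexity of Utility Estimation

We use the learning criterion of Fu and Lin (2020). A sample is a vector of $n$ values drawn from $\boldsymbol F=\prod_jF_j$.

**Definition 3.1.** An algorithm *$(\epsilon,\delta)$-learns the utilities over $\mathcal B$* if, for every product distribution, with probability at least $1-\delta$, its estimates of the interim utilities have error less than $\epsilon$ simultaneously for all bidders, values and profiles in $\mathcal B$.

Let $E_j$ be uniform on the $m$ sampled values of bidder $j$. The estimator $\mathrm{Empp}$ reports the utilities under $\boldsymbol E=\prod_jE_j$.

### 3.1 Upper Bound on Sample Complexity

**Theorem 3.2.** *For $\epsilon,\delta\in(0,1/2)$ there is*
$$M=\frac{n^{4/3}}{\epsilon^2}\,\mathrm{polylog}\Big(\frac n{\epsilon\delta}\Big)$$
*such that $\mathrm{Empp}$ $(\epsilon,\delta)$-learns the utilities over $\mathcal B$ from any $m\ge M$ samples. One event of probability $1-\delta$ serves all feasibility constraints and both allocation rules.*

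The main step involves no samples. Fix an outcome function $f$ and independent, finitely supported bids $X_j\sim\mu_j$. Let $g_j(x)=\mathbf E f(x,\boldsymbol X_{-j})$. We write $\|\cdot\|$ for the $L^2$ norm under these distributions.

Given an integer $k$, let $L=\lceil8\ln(nk)\rceil$. We write $a\lesssim b$ for $a\le CL^Cb$. A piecewise affine function need not be continuous, and a piece may be a single point.

**Lemma 3.3.** *Let $r=n^{1/3}$. For every integer $k\ge r$ there are piecewise affine $\ell_1,\dots,\ell_n:\mathbb R\to[0,1]$, with $\lesssim nk$ pieces in total, such that $|g_j-\ell_j|\le1/k$ on the support of $\mu_j$ and*
$$\sum_j\|g_j-\ell_j\|^2\lesssim r/k .$$

#### 3.1.1 Windows and the Proof of Lemma 3.3

We cut each bidder's bid axis into windows, and the windows into bins. The construction and Lemmas 3.4 and 3.5 are valid for any $1<r\le k$.

**Windows.** Let $\lambda_j$ be the sum of $\mu_j$ and the law of $T_j(\boldsymbol X_{-j})$. Using quantiles of $\lambda_j$, choose two sets of points.

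- The *anchors* are $O(k/r)$ points of the support of $\lambda_j$, including its two extremes. Every interval without an anchor has $\lambda_j$-mass at most $r/k$.
- The *marks* are $O(k)$ points, including the midpoints between consecutive anchors. Every interval without a mark has $\lambda_j$-mass at most $1/k$.

An *arm* is the open interval between an anchor and an adjacent midpoint. Let $d(x)$ be the distance from $x$ to the nearest anchor. A *cell of level $t\in\mathbb Z$* is a nonempty set of the form $\{x\in\text{arm}:2^t\le d(x)<2^{t+1}\}$. We discard all levels too low to meet the support of $\mu_j$. A cell of level $t$ is *busy* if the closure of its arm contains a mark $y$ with $2^{t-1}\le d(y)\le2^{t+2}$. There are $O(k)$ busy cells.

There are two kinds of windows. Each window $P$ has a *margin* $s_P$.

- A busy cell of level $t$ is cut into $L$ equal *short windows*. They have margin $s_P=2^t/L$ and length at most $s_P$.
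- A maximal run of non-busy cells in an arm, of levels $t_1,\dots,t_2$, forms one *long window*. It has margin $s_P=2^{t_1-1}$ and length at most $2^{t_2+1}$.

We drop windows of $\mu_j$-mass zero. Bidder $j$ then owns $\lesssim k$ disjoint windows. They cover the support of $\mu_j$ except for anchors and midpoints. At those points we set $\ell_j=g_j$, and elsewhere outside the windows we set $\ell_j=0$.

For a long window, the range $2^{t_1-1}\le d\le2^{t_2+2}$ of its arm contains no mark. The arm extends past this range, because its far end is a mark. Hence
$$\lambda_j\{x:\operatorname{dist}(x,P)\le s_P\}\le1/k\qquad(P\text{ long}).\tag{1}$$

For a short window $P$ of bidder $j$, define
$$\eta_P(\boldsymbol x_{-j})=\exp\Big(-\big(\operatorname{dist}(T_j,P)/s_P-1\big)_+\Big),\qquad \pi_P=\mathbf E\,\eta_P .$$
Let $P^+$ be the open $2^{t-1}$-neighborhood of $P$, where $t$ is its level. It contains no anchor, and $\eta_P\le e^{1-L/2}\le1/k$ when $T_j\notin P^+$. So $\pi_P\le\lambda_j(P^+)+1/k$. A point $y$ lies in $O(L)$ of bidder $j$'s sets $P^+$, since it leaves two choices for the arm and $O(1)$ choices for the level. Therefore
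$$\pi_P\le2r/k,\qquad\sum_{P\text{ short, owned by }j}\pi_P\lesssim1.\tag{2}$$

**Bins.** A long window is a single bin. A short window $P$ is cut into $\nu_P=\lceil k\pi_P\rceil$ equal intervals and then cut again at the marks, each mark becoming a one-point bin. By (2), each bidder has $\lesssim k$ bins.

Every bin with more than one point has $\lambda_j$-mass at most $1/k$. By Proposition 2.1, $|g_j(x)-g_j(x')|\le\Pr[x\le T_j\le x']$ for $x<x'$. So $g_j$ varies by at most $1/k$ on each bin.

The next lemma sorts the windows by scale.

**Lemma 3.4.** *The windows of all bidders can be partitioned into $O(L)$ classes, and each class into a sequence of groups, so that:*

1. *A group consists either of long windows or of short windows of one level.*
2. *A group has $\lesssim nk/r$ windows.*
3. *If $Q$ is in a later group than $P$ of the same class, then $Q$ has length at most $s_P/n$.*

*Proof.* Group the short windows by level, in decreasing order, with one class for each residue of the level modulo $\lceil\log_2n\rceil$. There are $O(nk/r)$ arms, and each contributes at most $L$ windows to a group.

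To a long window associate the range $[2^{t_1-1}/n,\,2^{t_2+1}]$. We build an interval tree on these $O(nk)$ ranges. Pick a median of their centers, make a group of the ranges that contain it, and recurse on the ranges entirely to its left and entirely to its right. The groups at each depth form a class, so there are $O(L)$ classes.

Different groups of a class are separated by a point chosen earlier in the recursion. Ordering them from right to left gives item 3. The windows of one arm occupy disjoint runs of levels, so only $O(\log n)$ of their ranges contain a given point. This gives item 2. ∎

Fix a group $\mathcal W$. Call a function $h$ on the support of $\boldsymbol X$ *invariant* if it is unchanged whenever one coordinate $x_j$ moves within one of bidder $j$'s windows $P\in\mathcal W$ and $\operatorname{dist}(T_j(\boldsymbol x_{-j}),P)>s_P$. By Proposition 2.1, $f$ is invariant.

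A *test function* $\psi_P$ on a window of bidder $j$ is a sum of components supported on disjoint intervals. Each interval lies in a bin of $P$, and each component is orthogonal in $L^2(\mu_j)$ to all affine functions. For short $P$, let $a_P$ be the largest norm of a component. For long $P$, let $a_P=\|\psi_P\|$. We evaluate $\psi_P$ at the bid of the owner of $P$.

**Lemma 3.5.** *Let $\xi=\sum_{P\in\mathcal W}\psi_P$ and $\sigma^2=\sum_{P\in\mathcal W}\|\psi_P\|^2$. Every invariant $h$ satisfies*
$$|\mathbf E[h\xi]|\le C\|h\|\,\sigma\sqrt{r/k}+C\|h\|_\infty\,k^{-3/2}\sum_{P\in\mathcal W}a_P .$$

The proof is in Appendix A.1.

*Proof of Lemma 3.3.* **The approximation.** Let $H$ be Huber's loss, whose derivative $H'(y)$ is $y$ clipped to $[-1/k,1/k]$. On each bin $I$ of bidder $j$, choose an affine function $\ell$ minimizing $\int_IH(g_j-\ell)\,d\mu_j$, and put $\psi=H'(g_j-\ell)$.

By optimality, $\psi$ is orthogonal to affine functions on $I$. Hence
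$$\int_Ig_j\psi\,d\mu_j=\int_I(g_j-\ell)\psi\,d\mu_j\ge\int_I\psi^2\,d\mu_j .$$
Define $\ell_j$ on $I$ by clipping $\ell$ to $[\inf_Ig_j,\sup_Ig_j]$. This has at most three pieces, and $|g_j-\ell_j|\le|\psi|\le1/k$.

The functions $\psi$ form test functions $\psi_P$. Let $A=\sum_P\|\psi_P\|^2$, summed over all windows. It suffices to show $A\lesssim r/k$, so assume $A\ge r/k$. We have shown that
$$A\le\sum_{\text{groups }\mathcal W}\mathbf E[f\xi_{\mathcal W}].\tag{3}$$

**One group.** The invariant functions are those constant on the connected components of a finite graph. So the orthogonal projection $Y$ of $\xi$ onto them is a conditional expectation. Put $\beta=\sigma+1/k$, and let $h$ be $Y$ clipped to $[-L\beta,L\beta]$. Then $h$ is invariant and $\|h\|^2\le\mathbf E[hY]=\mathbf E[h\xi]$. Lemma 3.5 gives
$$\|h\|^2\lesssim\sigma^2r/k+(\sigma+1/k)\,k^{-3/2}\sum_{P\in\mathcal W}\|\psi_P\| .$$
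By item 2 of Lemma 3.4, $\sum_{P\in\mathcal W}\|\psi_P\|\lesssim\sigma\sqrt{nk/r}=\sigma r\sqrt k$. Here we used $r=n^{1/3}$.

The variable $\xi$ has variance $\sigma^2$. It is a sum of independent centered terms, one per bidder, each bounded by $1/k$. Bernstein's inequality gives $\Pr[|\xi|>y]\le2e^{-y/(2\beta)}$ for $y\ge\beta$. By Jensen's inequality,
$$\|Y-h\|^2\le\mathbf E(|\xi|-L\beta)_+^2\le16\beta^2(nk)^{-4}.$$
Combining these estimates,
$$\|Y\|^2\lesssim\sigma^2r/k+k^{-5/2}\sum_{P\in\mathcal W}\|\psi_P\|+(nk)^{-4}.\tag{4}$$

**One class.** Let its groups be $\mathcal W_1,\mathcal W_2,\dots$, with corresponding $\xi_t$ and $Y_t$. There are $\lesssim nk$ windows, so summing (4) yields
$$\sum_t\|Y_t\|^2\lesssim Ar/k+k^{-2}\sqrt{nA}+(nk)^{-3}\lesssim Ar/k .$$
The last step uses $A\ge r/k$ and $n=r^3$.

Let $\Sigma_t$ be the $\sigma$-field that reveals each $X_j$, except that it reveals only the window when $X_j$ lies in a window of $\mathcal W_{t+1}\cup\mathcal W_{t+2}\cup\cdots$. Let $f_t=\mathbf E[f\mid\Sigma_t]$. We claim that $f_t-f_{t-1}$ is invariant for $\mathcal W_t$.

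The function $f_{t-1}$ does not see positions inside windows of $\mathcal W_t$. The function $f_t$ is the average of $f$ after resampling the coordinates that lie in later windows, each within its window. Take $P\in\mathcal W_t$, owned by $j$. By Proposition 2.1 and item 3 of Lemma 3.4, the resampling moves $T_j$ by at most $s_P$. If $\operatorname{dist}(T_j,P)>s_P$ beforehand, then $T_j$ stays outside $P$, and moving $x_j$ within $P$ does not change $f$. This proves the claim.

Now $\xi_t$ is $\Sigma_t$-measurable and $\mathbf E[\xi_t\mid\Sigma_{t-1}]=0$. Also $\sum_t\|f_t-f_{t-1}\|^2\le1$. Therefore
$$\sum_t\mathbf E[f\xi_t]=\sum_t\mathbf E[(f_t-f_{t-1})Y_t]\le\Big(\sum_t\|Y_t\|^2\Big)^{1/2}\lesssim\sqrt{Ar/k}.$$
Summing over the $O(L)$ classes, (3) gives $A\lesssim\sqrt{Ar/k}$, and so $A\lesssim r/k$. ∎

#### 3.1.2 The Empirical Product Distribution and Its Equilibria

Say that $\mu'$ is *$\theta$-close* to $\mu$ if $|\mu'(I)-\mu(I)|\le\sqrt{\theta\mu(I)}+\theta$ for every interval $I$. Monotone maps preserve this relation.

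**Lemma 3.6.** *Let $r=n^{1/3}$ and $\theta\in(0,1/2)$. Suppose that $\mu_j'$ is $\theta$-close to $\mu_j$ for every $j$, and that all are finitely supported. Then every outcome function satisfies*
$$|\mathbf E_{\boldsymbol\mu'}f-\mathbf E_{\boldsymbol\mu}f|\le\sqrt{nr\theta}\;\mathrm{polylog}(n/\theta).$$

*Proof.* We may assume $nr\theta\le1$. In this proof $\lesssim$ hides powers of $\log(n/\theta)$.

First let $h$ have $p$ affine pieces, with $|h|\le B$ on the supports of $\mu_j$ and $\mu_j'$. Each set $\{h>y\}$ is a union of at most $p$ intervals. Its two measures thus differ by at most $\sqrt{p\theta\mu_j(h>y)}+p\theta$. Splitting at $y=B\sqrt\theta$ and using Cauchy–Schwarz,
$$\int_0^B\sqrt{\mu_j(h>y)}\,dy\le B\sqrt\theta+\|h\|_{L^2(\mu_j)}\sqrt{\ln(1/\theta)} .$$
The same holds for $-h$, so
$$\Big|\int h\,d(\mu_j'-\mu_j)\Big|\lesssim\sqrt{p\theta}\,\|h\|_{L^2(\mu_j)}+p\theta B.\tag{5}$$

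For $\tau\in(0,1)$, let $\mu_j^\tau=(1-\tau)\mu_j+\tau\mu_j'$, and define $g_j$ under $\boldsymbol\mu^\tau$. Then
$$\frac{d}{d\tau}\mathbf E_{\boldsymbol\mu^\tau}f=\sum_j\int g_j\,d(\mu_j'-\mu_j).$$
Apply Lemma 3.3 to $\boldsymbol\mu^\tau$ with $k_a=2^a\lceil r\rceil$ for $a=0,\dots,a^*$, stopping at the first $k_a\ge1/\theta$. Call the approximations $\ell_{j,a}$. Set $h_{j,0}=\ell_{j,0}-\mathbf E_{\boldsymbol\mu^\tau}f$ and $h_{j,a}=\ell_{j,a}-\ell_{j,a-1}$ for $a\ge1$.

For each $a$, the $h_{j,a}$ have $\lesssim nk_a$ pieces in total and are bounded by $Cr/k_a$ on the supports. Since $\mu_j^\tau\ge(1-\tau)\mu_j$, they satisfy
$$\sum_j\|h_{j,a}\|_{L^2(\mu_j)}^2\lesssim\frac{r}{(1-\tau)k_a}.$$
For $a=0$ this also uses Bessel's inequality $\sum_j\operatorname{Var}g_j\le\operatorname{Var}f\le1$.

By (5) and Cauchy–Schwarz, each $a$ contributes $\lesssim\sqrt{nr\theta/(1-\tau)}+nr\theta$ to the derivative. The remainders $g_j-\ell_{j,a^*}$ are bounded by $\theta$ and contribute at most $2n\theta$. Sum over $a$ and integrate over $\tau$. ∎

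*Proof of Theorem 3.2.* Write $v_j=F_j^{-1}(U_j)$ with $U_j$ uniform on $(0,1)$. Apply Bernstein's inequality to all intervals with endpoints in $\frac1m\mathbb Z$, and sandwich every other interval between two of these. With probability $1-\delta$, the empirical law of every $U_j$ is then $\theta$-close to uniform for all $\theta\ge C\ln(nm/\delta)/m$. Assume this event.

Fix a constraint, a profile in $\mathcal B$, and a bid of bidder $i$. Every bid is a monotone function of the corresponding $U_j$, bidder $i$'s being constant. Under the optimal rule, her allocation is an outcome function of the bids.

Replace each uniform law by the uniform law on $D\ge1/\theta$ equally spaced points. The empirical laws are $C\theta$-close to these. Every axis-parallel line splits into at most three intervals on which the allocation is constant, so the replacement changes the winning probability by $O(n/D)$. Apply Lemma 3.6 and let $D\to\infty$. The winning probabilities under $\boldsymbol E$ and $\boldsymbol F$ differ by at most $\sqrt{nr\theta}\,\mathrm{polylog}(n/\theta)$, and so do the utilities. Taking $\theta=\epsilon^2/(nr\,\mathrm{polylog}(n/\epsilon))$ proves the bound.

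For the greedy rule, take any finite set of (bidder, bid) pairs and replace the bids by $2^{-1},2^{-2},\dots$ in scanning order. This map is monotone for each bidder, and it makes the greedy set the unique optimal set. Both the property of axis-parallel lines and Lemma 3.6 therefore carry over. ∎

The estimates cover every deviation, which gives the following consequence.

**Corollary 3.7.** *With $m\ge M$ samples and probability $1-\delta$, for every feasibility constraint, each monotone $\epsilon'$-BNE for $\boldsymbol E$ is an $(\epsilon'+2\epsilon)$-BNE for $\boldsymbol F$. The same holds with $\boldsymbol E$ and $\boldsymbol F$ exchanged.*

### 3.2 Lower Bound on Sample Complexity

**Theorem 3.8.** *There are $c,\epsilon_0>0$ such that, for every large $n$, some feasibility constraint on $n$ bidders has the following property. For all $\epsilon\le\epsilon_0$ and either allocation rule, any algorithm that $(\epsilon,1/3)$-learns the utilities over $\mathcal B$ needs $cn^{4/3}/\epsilon^2$ samples.*

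Our hard auctions have $N$ *ordinary* bidders, one *target* bidder, and some *helpers*. Each ordinary bidder $j$ chooses among fixed bids $\beta_j(1)>\dots>\beta_j(2k)$. The target wins when a noisy count of the even-numbered bids is large.

**Definition 3.9.** Such an auction is an *$(N,k)$-counter* if there are numbers $q_\rho$ and a random variable $\Xi$ with these properties:

1. $q_\rho=0$ for odd $\rho$, and $q_\rho\in[e^{-2},1]$ for even $\rho$.
2. $\Xi$ has mean zero and variance at most $CN$.
3. For each integer $y$ with $|y|\le2N$, there is a distribution over helper bids such that the following holds for all $\boldsymbol\rho\in[2k]^N$. When each $j$ bids $\beta_j(\rho_j)$, the target's winning probability is within $1/N$ of
$$\Pr\Big[\sum_jI_j+\Xi>y\Big],$$
where the $I_j\sim\mathrm{Bernoulli}(q_{\rho_j})$ and $\Xi$ are independent.

The target's bid is fixed, and all bids are at most $1/2$.

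**Lemma 3.10.** *For large $N$ and $\epsilon\le\epsilon_0$, $(\epsilon,1/3)$-learning the utilities in an $(N,k)$-counter takes $\Omega(Nk/\epsilon^2)$ samples. This holds even for monotone strategies that use only the bids of Definition 3.9.*

The proof is in Appendix A.2.

*Proof of Theorem 3.8.* We build a counter with $k=\lceil N^{1/3}\rceil$ and $O(N)$ helpers. The theorem then follows by taking $N=\Theta(n)$ and padding with bidders who are never served.

**A counting procedure.** Let $q=e^{-1/k}$. A random *table* has an independent list for each round $t\in[2k]$. Entry $e$ of list $t$ consists of a time $\tau_{t,e}$ and a set $A_{t,e}\subseteq[N]$. The times are the successive points of a Poisson process of rate one. Each set contains each bidder independently with probability $1-q$.

Given $\boldsymbol\rho$, start from $S_0=\emptyset$ and do the following in round $t$.

1. Form $S_t$ by adding to $S_{t-1}$ every bidder $j$ with $\rho_j=t$ who has not been excluded.
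2. Let $e_t$ be the first entry with $A_{t,e_t}\cap S_t=\emptyset$, and exclude the bidders in $A_{t,e_t}$.

The output is $W=k\sum_t(-1)^t\ln\tau_{t,e_t}$.

Condition on the earlier rounds. By Poisson thinning, $\tau_{t,e_t}$ is exponential with rate $q^{|S_t|}$. Independently, $A_{t,e_t}$ contains each bidder outside $S_t$ independently with probability $1-q$. Thus the bidders are admitted independently, bidder $j$ with probability $q^{\rho_j-1}\ge e^{-2}$. Moreover $k\ln\tau_{t,e_t}=|S_t|+k\ln\mathcal E_t$, where the $\mathcal E_t$ are standard exponentials independent of each other and of the admissions.

It follows that $W$ is the number of bidders admitted in even rounds plus $\Xi=k\sum_t(-1)^t\ln\mathcal E_t$. This noise has mean zero and variance $O(k^3)=O(N)$, as required.

**Finitely many tables.** Let $D=\lceil2N/k+\log_2N\rceil$. Cut each list to $2^D$ entries, and replace its last set by $\emptyset$. For fixed $\boldsymbol\rho$, this affects the procedure with probability at most $2k(1-q^N)^{2^D-1}\le2k\exp(-N/2)$.

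Draw $N^4$ independent tables. By Hoeffding's inequality and a union bound over the $(2k)^N(4N+1)$ pairs $(\boldsymbol\rho,y)$, we can fix them so that the fraction of tables with $W>y$ is always within $1/N$ of the required probability.

**The constraint.** A *label* $\omega$ names a table and an integer $y$, using $O(\log N)$ bits. Create two helpers for each bit of $\omega$ and each bit of each $e_t-1$, one for each value of the bit. This makes $O(kD+\log N)=O(N)$ helpers. For each $(\omega,e_1,\dots,e_{2k})$, form the set containing

- the helpers that spell $\omega$ and $e_1-1,\dots,e_{2k}-1$;
- the ordinary bidders outside $\bigcup_tA_{t,e_t}$;
- the target, if $k\sum_t(-1)^t\ln\tau_{t,e_t}>y$.

The feasible sets are the subsets of these sets.

**The bids.** To select $\omega$, give the highest bids to the helpers that spell it, and let the other label helpers bid zero. Below these, for $t=1,\dots,2k$ in turn, place the bids $\beta_1(t),\dots,\beta_N(t)$ and then the helpers for $e_t-1$. Order those helpers from the most significant bit down, with value 0 before value 1. The target has the lowest positive bid.

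The greedy rule now carries out the procedure. It first fixes $\omega$. In round $t$ it admits every arriving bidder who has not been excluded, because the undecided lists can all use their empty entry. The helpers then select the first entry disjoint from $S_t$. Finally, the target is admitted exactly when $W>y$.

If the positive bids are $2^{-1},2^{-2},\dots$ in this order, the optimal rule serves the same set. Choosing the table in $\omega$ uniformly gives a counter for both rules. ∎

## 4 Auctions with Discrete Bids

Auctions usually have a bid increment. Let $\mathcal B_G$ be the set of monotone profiles whose bids are multiples of $1/G$. The greedy rule uses only the order of the bids, so its lower bound persists over $\mathcal B_G$ for $G\ge n^2$. The optimal rule behaves differently.

**Theorem 4.1.** *Consider the optimal allocation rule.*

1. *$\mathrm{Empp}$ $(\epsilon,\delta)$-learns the utilities over $\mathcal B_G$, for all constraints at once, from $n^{5/4}\epsilon^{-2}\,\mathrm{polylog}(nG/(\epsilon\delta))$ samples.*
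2. *For every large $n$ there is a constraint such that, for all $G\ge n^6$ and $\epsilon\le\epsilon_0$, $(\epsilon,1/3)$-learning over $\mathcal B_G$ takes $\Omega(n^{5/4}/\epsilon^2)$ samples.*

### 4.1 Upper Bound

We prove Lemma 3.3 with $r=n^{1/4}$ and $L=\lceil8\ln(nkG)\rceil$ for bids on the grid. Section 3.1.2 uses the value of $r$ only through that lemma, so item 1 follows.

All bids, thresholds and anchors are multiples of $1/G$ in $[-n,n]$. Hence only $O(L)$ levels occur. Declare every cell busy. There are then $\lesssim nk/r$ windows, all short, in $O(L)$ groups. The bounds (2), the count of bins, and Lemma 3.5 are unaffected.

For an interval $I$ inside a bin of bidder $j$, let $\mathrm{err}(I)$ be the $L^2(\mu_j)$ distance on $I$ from $g_j$ to the affine functions. Take any $nk$ such intervals with positive error, disjoint when they have the same owner. Use their least squares residuals, scaled to norm one, as the components of test functions. Then $a_P\le1$, and $\sigma^2\le nk$ in each group. Apply Lemma 3.5 with $h=f$ and sum over the groups:
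$$\sum_I\mathrm{err}(I)=\sum_P\mathbf E[f\psi_P]\lesssim\sqrt{nr}+k^{-3/2}\cdot\frac{nk}{r}\le2\sqrt{nr}.$$
The last step uses $k\ge r=n^{1/4}$. So for some $\Delta\lesssim\sqrt{nr}/(nk)$, there are no $nk$ such intervals that all have error above $\Delta$.

Sweep the support points of each bin from left to right, closing a piece just before its error would exceed $\Delta$. The union of two consecutive pieces has error above $\Delta$. The number of pieces is therefore at most $2nk$ plus the number of bins.

On each piece, let $\ell_j$ be the least squares fit, clipped between the infimum and supremum of $g_j$ on the piece. Then $|g_j-\ell_j|\le1/k$, and the total squared error is $\lesssim nk\Delta^2\lesssim r/k$. ∎

### 4.2 Lower Bound

By Lemma 3.10, it suffices to build a counter on the grid with $k=\lceil N^{1/4}\rceil$ and $O(\log N)$ helpers. We rescale the bids at the end. Put $K=2k$ and $\beta_j(\rho)=1-\rho/K$, and let $\Lambda$ be the set of these $K$ numbers.

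**Two weight functions.** For $w:\Lambda\to\mathbb R$, define $Z_w(x)=\sum_{\tau\in\Lambda}w(\tau)e^{\max(x,\tau)}$. For consecutive $x<x'$ in $\Lambda$,
$$Z_w(x')-Z_w(x)=(e^{x'}-e^x)\sum_{\tau\le x}w(\tau).$$
At the largest point of $\Lambda$, $Z_w(x)=e^x\sum_\tau w(\tau)$. So $w\mapsto Z_w$ is a linear bijection on functions on $\Lambda$, and $\|w\|_\infty\le4K\|Z_w\|_\infty$.

Let $w_0\equiv1/K$ and $\kappa=1/(50K^2)$. Define $w_1$ by requiring $Z_{w_1}=e^\kappa Z_{w_0}$ at the even-numbered bids and $Z_{w_1}=Z_{w_0}$ at the odd-numbered ones. Then $\|w_1-w_0\|_\infty\le8eK\kappa\le1/(2K)$, so $w_1$ is positive.

**Random bonuses.** A table now consists of independent standard Gumbel variables $\gamma_{a,\boldsymbol\tau}$, for $a\in\{0,1\}$ and $\boldsymbol\tau\in\Lambda^N$. For $S\subseteq[N]$, define
$$B_a(S)=\max_{\boldsymbol\tau}\Big[\sum_{j\notin S}\tau_j+\sum_j\ln w_a(\tau_j)+\gamma_{a,\boldsymbol\tau}\Big],\qquad V_a=\max_S\,[x(S)+B_a(S)].$$
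Exchanging the maxima gives
$$V_a=\max_{\boldsymbol\tau}\Big[\sum_j\big(\max(x_j,\tau_j)+\ln w_a(\tau_j)\big)+\gamma_{a,\boldsymbol\tau}\Big].$$
The Gumbel-max identity says that, for constants $u_l$ and independent standard Gumbels $\gamma_l$, the variable $\max_l(u_l+\gamma_l)-\ln\sum_le^{u_l}$ is standard Gumbel. So for fixed bids, $V_a=\sum_j\ln Z_{w_a}(x_j)+\gamma_a$, with independent standard Gumbels $\gamma_0,\gamma_1$.

Thus $W=(V_1-V_0)/\kappa$ is the number of even $\rho_j$ plus $\Xi=(\gamma_1-\gamma_0)/\kappa$. This noise has mean zero and variance $O(K^4)=O(N)$.

**The constraint and the bids.** Use labels $\omega$ and label helpers as in Section 3.2. The helpers spelling the chosen label bid $N^3$, and the other label helpers bid zero. Add $O(\log N)$ *digit helpers*, one bidding each of the numbers $2^lN^{-2}\le2N^2$ with $l\ge0$. The target bids $N^{-2}$.

For each $(\omega,a,S)$, clip $N^2+B_a(S)-a\kappa y$ to $[0,2N^2]$ and round it down to a multiple of $N^{-2}$. Form the set containing $S$, the helpers spelling $\omega$, the digit helpers whose bids sum to this number, and the target if $a=1$. The feasible sets are the subsets of these sets. For large $N$, every optimal set spells the chosen label.

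Call a table *exceptional* for $(\boldsymbol\rho,y)$ if some $|\gamma_{a,\boldsymbol\tau}|$ exceeds $N^2/2$, or if $|V_1-V_0-\kappa y|\le2N^{-2}$. The first event has probability at most $4K^Ne^{-N^2/2}$. The second has probability $O(N^{-2})$, because $\gamma_1-\gamma_0$ has bounded density. For any other table there is no clipping, and the target wins exactly when $W>y$.

Draw $N^4$ tables. Apply Hoeffding's inequality to the events "$W>y$" and "exceptional", with a union bound over $(\boldsymbol\rho,y)$. This fixes tables that satisfy item 3 of Definition 3.9.

All bids are multiples of $1/(KN^2)$ and at most $N^3$. Multiplying them by $KN^2/G$ puts them on the grid and below $1/2$, without changing the optimal sets. ∎

## 5 Conclusion

Utilities of monotone strategies remain learnable under every feasibility constraint, but the number of samples can be superlinear in the number of bidders. The exponent is $4/3$ in general and $5/4$ for optimal allocation on a fine polynomial grid.

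Our hard constraints are random and have exponentially long descriptions. We do not know whether matchings or knapsacks already force a superlinear rate. Our bounds also leave open how the exponent moves from $5/4$ to $4/3$ as the number of bits in a bid grows.

## References

- Y. Cai and C. Daskalakis. Learning multi-item auctions with (or without) samples. *FOCS*, 2017.
- Z. Chen, Z. Huang, D. Majdi and Z. Yan. Strong revenue (non-)monotonicity of single-parameter auctions. *EC*, 2023.
- E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.*, 1997.
- N. Devanur, Z. Huang and C.-A. Psomas. The sample complexity of auctions with side information. *STOC*, 2016.
- P. Flajolet and G. N. Martin. Probabilistic counting algorithms for data base applications. *J. Comput. Syst. Sci.*, 1985.
- H. Fu and T. Lin. Learning utilities and equilibria in non-truthful auctions. *NeurIPS*, 2020. arXiv:2007.01722.
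- H. Fu and T. Lin. Learning to coordinate bidders in non-truthful auctions. arXiv:2507.02801, 2025.
- C. Guo, Z. Huang, Z. G. Tang and X. Zhang. Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem. *COLT*, 2021.
- C. Guo, Z. Huang and X. Zhang. Settling the sample complexity of single-parameter revenue maximization. *STOC*, 2019.
- T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. *ICML*, 2012.
- R. Holzman, S. Moran and A. Shlimovich. Uniform laws of large numbers in product spaces. arXiv:2603.24493, 2026.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
- O. Schramm and J. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.*, 2010.

## A Missing Proofs from Section 3

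### A.1 Upper Bound: Proof of Lemma 3.5

**Long windows.** Let $j$ own $P$, and condition on $\boldsymbol X_{-j}$. If $\operatorname{dist}(T_j,P)>s_P$, then $h$ is constant on $P$, while $\psi_P$ has mean zero. Using (1) for both $T_j$ and $X_j$,
$$|\mathbf E[h\psi_P]|\le\|h\|_\infty\,\mathbf E|\psi_P|/k\le\|h\|_\infty\,a_P\,k^{-3/2}.$$
Summing over $P$ proves this case.

**Short windows.** All windows of the group have the same margin $s$ and length at most $s$. For a continuous, piecewise smooth function $\varphi$ on $P$, let $V_P(\varphi')$ be the total variation of its derivative. Put $\gamma_P=a_P/(\nu_P\sqrt k)$.

Each nonzero component of $\psi_P$ lives on an interval $I$ of length at most $s/\nu_P$ and has $L^1$ norm at most $a_P/\sqrt k$. On $I$, the function $\varphi$ is within $(s/\nu_P)V_I(\varphi')$ of an affine function. Hence
$$\Big|\int\psi_P\,\varphi\,d\mu_j\Big|\le\gamma_P\,s\,V_P(\varphi').\tag{6}$$

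Let $\Gamma=\sum_P\gamma_P\pi_P$. Since $\nu_P\ge k\pi_P$, we have $\Gamma\le k^{-3/2}\sum_Pa_P$. We may assume $\Gamma>0$. Writing $j$ for the owner of $P$, define
$$R_P(\boldsymbol x)=\gamma_P\,\frac{\mathbf 1[x_j\in P]}{\mu_j(P)}\,\eta_P(\boldsymbol x_{-j}),\qquad R=\Gamma+\sum_{P\in\mathcal W}R_P .$$
The function $R$ is a weighted count of the bidders who are near their thresholds, and $\mathbf ER=2\Gamma$. We bound a second moment separately for each order of magnitude of $R$.

*Regularity.* Let one coordinate $x_i$ vary in one of bidder $i$'s windows $Q\in\mathcal W$, with the other coordinates fixed. By Proposition 2.1, $\ln\eta_P$ is continuous with $O(1)$ affine pieces, of slopes $0$ or $\pm1/s$. So $\varphi=\eta_P$ satisfies
$$s|\varphi'|\le\varphi,\qquad s\,V_Q(\varphi')\le C\inf_Q\varphi .\tag{7}$$
Nonnegative linear combinations preserve (7), and the indicators in $R$ are constant along this move. Thus $R$ satisfies (7) too. In particular, $\ln R$ changes by at most 1 along the move, and $s\,V_Q((\ln R)')\le C$.

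*Decomposition.* Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\sum_{u\in\mathbb Z}\chi(y-u)=1$ for all $y$. Fix a point $z_P$ in each window. Define
$$\zeta_{P,u}(\boldsymbol x_{-j})=\eta_P(\boldsymbol x_{-j})\,\chi\big(\ln R(z_P,\boldsymbol x_{-j})-u\big),\qquad Z_u=\sum_P\psi_P\,\zeta_{P,u}.$$
The chain and product rules give, along the move above,
$$s\,V_Q(\zeta_{P,u}')\le C\inf_Q\eta_P.\tag{8}$$

If $\eta_P\ne1$, then $\operatorname{dist}(T_j,P)>s$. Invariance therefore gives $\mathbf E[h\psi_P(1-\eta_P)]=0$, and so
$$\mathbf E[h\xi]=\sum_u\mathbf E[hZ_u].$$
Let $\Omega_u$ be the event $|\ln R(\boldsymbol X)-u|\le3$. Then $Z_u$ vanishes outside $\Omega_u$, and each point lies in at most seven of these events.

*Second moment.* The diagonal terms of $\mathbf EZ_u^2$ sum to $D_u=\sum_P\|\psi_P\|^2\,\mathbf E\zeta_{P,u}^2$. By (2),
$$\sum_uD_u\le\sum_P\|\psi_P\|^2\pi_P\le2\sigma^2r/k .$$
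Two distinct windows of one bidder contribute nothing, as they are disjoint.

Now let $P$ and $Q$ have owners $j\ne i$, and condition on all other bids. Since $\zeta_{P,u}$ does not depend on $x_j$, and $\zeta_{Q,u}$ does not depend on $x_i$, the cross term factors as
$$\Big(\int\psi_Q\,\zeta_{P,u}\,d\mu_i\Big)\Big(\int\psi_P\,\zeta_{Q,u}\,d\mu_j\Big).$$
By (6) and (8), its absolute value is at most $C\gamma_P\gamma_Q\inf_Q\eta_P\,\inf_P\eta_Q$.

If the cross term is nonzero, then $|\ln R-u|\le1$ at some point of $P\times Q$. Every other point of $P\times Q$ is two moves away, so $|\ln R-u|\le3$ on all of it. The cross term is therefore at most $C\,\mathbf E[R_PR_Q\mathbf 1_{\Omega_u}\mid\boldsymbol X_{-ij}]$. Summing over pairs,
$$\mathbf EZ_u^2\le D_u+C\,\mathbf E[R^2\mathbf 1_{\Omega_u}]\le D_u+Ce^{2u}\Pr[\Omega_u].$$

Finally, by Cauchy–Schwarz,
$$\begin{aligned}
|\mathbf E[h\xi]|&\le\sum_u\|h\mathbf 1_{\Omega_u}\|\Big(\sqrt{D_u}+Ce^u\sqrt{\Pr[\Omega_u]}\Big)\\
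&\le\sqrt7\,\|h\|\Big(\sum_uD_u\Big)^{1/2}+C\|h\|_\infty\sum_ue^u\Pr[\Omega_u]\\
&\le C\|h\|\,\sigma\sqrt{r/k}+C\|h\|_\infty\,\mathbf ER .
\end{aligned}$$
Since $\mathbf ER=2\Gamma\le2k^{-3/2}\sum_Pa_P$, the lemma follows. ∎

### A.2 Lower Bound: Proof of Lemma 3.10

**The distributions.** The target and the helpers have value 1. Fix values $u_1>\dots>u_{2k}$ in $[1/2,1]$. Let $\alpha=C_1\epsilon/\sqrt N$, where the constant $C_1$ is chosen below and $\epsilon_0=1/C_1$. For $z\in\{\pm1\}^{N\times k}$, define $\boldsymbol F^z$ by
$$\Pr[v_j=u_{2t}]=\frac{1+\alpha z_{jt}}{2k},\qquad\Pr[v_j=u_{2t-1}]=\frac{1-\alpha z_{jt}}{2k}.$$
Any two of these product distributions have total variation distance at most $N\alpha$. Their KL divergence is at most $8N\alpha^2=O(\epsilon^2)$.

**Separating two distributions.** Suppose that $z$ and $z'$ differ in at least $Nk/4$ places. After exchanging them if necessary, the set $J=\{(j,t):z_{jt}=1,\ z'_{jt}=-1\}$ has size at least $Nk/8$.

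Let bidder $j$ bid $\beta_j(2t-1)$ at value $u_{2t-1}$. At value $u_{2t}$, let her bid $\beta_j(2t)$ if $(j,t)\in J$, and $\beta_j(2t-1)$ otherwise. This strategy is monotone.

After averaging over the values, the $I_j$ of Definition 3.9 are independent Bernoulli variables. Call their means $p_j$ under $z$ and $p_j'$ under $z'$. Then
$$0\le p_j-p_j'\le\alpha,\qquad\sum_j(p_j-p_j')\ge e^{-2}\alpha N/8 .$$
Interpolate the means as $p_j'+s(p_j-p_j')$ for $s\in[0,1]$, and let $W=\sum_jI_j+\Xi$. We have
$$\frac d{ds}\Pr[W>y]=\sum_j(p_j-p_j')\Pr[y-1<W-I_j\le y].$$

For all $j$ and $s$, the variable $W-I_j$ has variance $O(N)$, and its mean is within $1+\alpha N\le1+\sqrt N$ of $\sum_ip_i'$. By Chebyshev's inequality, there is one set of $O(\sqrt N)$ integers $y\in[-2N,2N]$ over which $\Pr[y-1<W-I_j\le y]$ sums to at least $1/2$, for every $j$ and $s$. Sum over these $y$ and integrate over $s$. For some $y$, the values of $\Pr[W>y]$ under $z$ and $z'$ differ by at least $c\alpha\sqrt N$, where $c$ does not depend on $C_1$.

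The approximation error in Definition 3.9 is a function of the values bounded by $1/N$. Its expectations under the two distributions differ by at most $2N\alpha/N=2\alpha$. So for large $N$, the target's winning probabilities differ by at least $c\alpha\sqrt N/2$. Some fixed choice of helper bids attains this gap.

The target has value 1 and bids at most $1/2$. Her utilities under $z$ and $z'$ therefore differ by at least $cC_1\epsilon/4$. This equals $2\epsilon$ for $C_1=8/c$.

**The number of samples.** By the Gilbert–Varshamov bound, there is a set $\mathcal Z$ of at least $e^{Nk/8}$ sign arrays at pairwise distance at least $Nk/4$. By the separation just proved, estimates with error less than $\epsilon$ identify $z\in\mathcal Z$. Fano's inequality says that identification with probability $2/3$ from $m$ samples requires
$$m\cdot8N\alpha^2\ge\tfrac23\ln|\mathcal Z|-\ln2 .$$
Hence $m=\Omega(Nk/\epsilon^2)$. ∎
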